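# How Much Can a Primal Dual Method Gain from Sparsity in Non-Smooth Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized loss minimization when the loss and the regularizer are non-smooth and the solution is sparse. The primal dual prox method of Yang, Mahdavi, Jin and Zhu solves such problems at the rate $O(1/T)$, and its authors stress that it captures the sparsity of both the primal and the dual variables. We determine, up to logarithmic factors, how much any method that uses products with the data matrix can gain from sparsity.

Let the examples have Euclidean norm at most $R$, and let the solution have $\ell_1$ norm at most $B$ and $s$ nonzero entries. Every deterministic method has worst-case error $\Omega(RB/(T^2\sqrt{\log T}))$, even on an $\ell_1$ regularized SVM with one nonzero weight and one support vector. We attain $O(RB/T^2)$ with no sparsity at all. With randomization, $s\cdot\mathrm{polylog}(ndRB/\epsilon)$ products suffice for accuracy $\epsilon$ on $n$ examples in dimension $d$. This holds for every convex Lipschitz loss and every convex regularizer, with no assumption of conditioning or uniqueness. We also show that the linear dependence on $s$ is necessary.

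## 1. Introduction

Non-smooth terms are often used in learning because they produce sparse solutions. The $\ell_1$ regularizer selects a few features, and the hinge loss selects a few support vectors. In the minimax form of the problem, the first makes the primal variable sparse and the second makes the dual variable sparse.

Yang et al. (2012) proposed the primal dual prox (Pdprox) method for problems with two such terms. They proved a rate of $O(1/T)$, and they identified the ability to capture both kinds of sparsity as the main advantage of the method. They also attribute its empirical advantage over Nesterov's excessive gap method to primal sparsity. Their rate, however, is no better when the solution has few nonzero weights. It is natural to ask whether a sharper analysis or a better method could turn sparsity into faster convergence.

We answer this question for all methods that, like Pdprox, see the data only through products with the data matrix and its transpose. Write $\kappa=RB/\epsilon$. The number of products needed for accuracy $\epsilon$ is bounded as follows.

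| | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\Omega(\sqrt\kappa/\log^{1/4}\kappa)$, already for $s=1$ | $O(\sqrt\kappa)$, for every $s$ |
| Randomized | $\Omega(\min\{s,\sqrt\kappa\})$ | $O(\min\{s\log^6(nd\kappa),\sqrt\kappa\})$ |

Thus, once the $\ell_1$ norm of the solution is fixed, sparsity is worth almost nothing to a deterministic method in the worst case. This remains true when the dual solution also has a single nonzero entry and strict complementarity holds with a factor of two to spare. A randomized method can gain exponentially, and it needs only primal sparsity. For comparison, the guarantee of Pdprox in these terms is $O(\kappa)$, and the best earlier bound we know is of order $\kappa^{2/3}$. All of our bounds count products, and we do not claim improved running times.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the lower bounds, two algorithms that nearly match them, and several extensions. Section 5 concludes.

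## 2. Related Work

**Convex-concave optimization.** The rate $O(1/T)$ for bilinear saddle point problems is attained by the methods of Nesterov (2005), Nemirovski (2004), Chambolle and Pock (2011), and Yang et al. (2012). Karmarkar et al. (2025, 2026) reduced the number of products to order $\epsilon^{-2/3}$, up to logarithms, for matrix games and for Euclidean composite games with bounded Frobenius norm. Our deterministic algorithm borrows their idea of charging a failed step to the Frobenius norm of the unexplored part of the matrix. Its nested sets come from level methods (Lemaréchal et al., 1995).

**Mismatched geometry.** Our setting pairs an $\ell_1$ bound on the solution with a Euclidean bound on the data. Bullins et al. (2026) showed that this pairing improves the black-box rate for Lipschitz convex functions to $\widetilde O(1/T)$. Loginov et al. (2026) obtained a rate $\widetilde O(1/T^2)$ for Lipschitz monotone operators under mismatched geometry. Our dual domain is Euclidean, and there a Lipschitz constant alone cannot give such a rate (Remark 2).

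**Lower bounds.** Ouyang and Xu (2021) showed that $1/T$ is optimal under a spectral norm bound. Kornowski and Shamir (2024) proved a deterministic lower bound of $\widetilde\Omega(\epsilon^{-2/3})$ for matrix games. Wu and Fang (2026) obtained a randomized counterpart, building on Braverman et al. (2020). None of these results promises a solution with few nonzero entries. The work of Kornowski and Shamir is the closest to our Theorem 1, and we use their telescoping form of the hard matrix. We replace their Gaussian factors by factors that keep one row and one column hidden.

**Exploiting sparse solutions.** Under non-degeneracy, primal dual methods eventually identify the support and then converge linearly (Liang et al., 2018). Our lower bound shows how long the initial phase can last.

Random projections have been applied to saddle point problems with two sparse variables under strong convexity (Zhang et al., 2015). Iterative sketching gives a logarithmic dependence on $1/\epsilon$ for constrained least squares (Pilanci and Wainwright, 2016). For sparse regression with non-smooth losses, the sketches of Mai et al. (2023) have size polynomial in $1/\epsilon$. Maiti et al. (2023) find all equilibria of an $n\times n$ game from $\widetilde O(nk^5)$ entries, provided that the equilibria together use at most $k$ rows and $k$ columns. Like them, we pass to a large matrix indexed by sparse candidates. Our oracle is stronger than theirs, but we need only one sparse solution on one side, and our bound is nearly linear in its support.

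## 3. Notations and Definitions

We write $[n]=\{1,\dots,n\}$ and $z_+=\max(z,0)$. The coordinate vectors are $e_j$, and $\mathbf 1$ is the all-ones vector. The restriction of $w$ to a set $S$ is $w_S$. The entrywise absolute value of a matrix $Y$ is $|Y|$. Scalar functions act on vectors entrywise.

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$ with $\|x_i\|_2\le R$. We minimize
$$
\mathcal L(w)=\frac1n\sum_{i=1}^n\ell_i(x_i^\top w)+\lambda\mathcal R(w),\tag{1}
$$
where each $\ell_i:\mathbb R\to\mathbb R$ is convex and $1$-Lipschitz, $\mathcal R:\mathbb R^d\to\mathbb R$ is convex, and $\lambda\ge0$. The labels are part of the functions $\ell_i$. Up to a constant factor, this covers the hinge, generalized hinge, absolute, $\epsilon$-insensitive and quantile losses.

**Definition 1.** An instance is *$(B,s)$-sparse* if $\mathcal L$ has a minimizer $w^*$ with $\|w^*\|_1\le B$ and at most $s$ nonzero entries.

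**Definition 2.** A *first order method* is given $n,d,R,B,s,\lambda,\mathcal R$ and the losses, but not $X$. A *query* chooses any $(w,\alpha)\in\mathbb R^d\times\mathbb R^n$ and receives $(Xw,X^\top\alpha)$. After at most $T$ adaptive queries, the method outputs any $\widehat w\in\mathbb R^d$. Computation between queries is unrestricted. A randomized method has accuracy $\epsilon$ if $\mathcal L(\widehat w)-\mathcal L(w^*)\le\epsilon$ with probability at least $2/3$ on every instance considered.

An iteration of Pdprox costs at most two queries. Reading one example or one feature costs one query.

For $a,b>0$, replace $X$, $\ell_i(z)$ and $\mathcal R(w)$ by $aX/b$, $a\ell_i(z/a)$ and $a\mathcal R(w/b)$. The objective becomes $a\mathcal L(w/b)$, and $(R,B,\epsilon)$ becomes $(aR/b,bB,a\epsilon)$. Hence these three parameters matter only through $\kappa=RB/\epsilon$. We assume $\kappa\ge2$.

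## 4. The Value of Sparsity in Non-Smooth Optimization

We begin with the lower bounds, and then describe and analyze the two algorithms. The proofs of three technical lemmas are in the appendix.

### 4.1 Lower Bounds

With all labels equal to $+1$, the $\ell_1$ regularized SVM is $\min_w\max_{\alpha\in[0,1]^n}F(w,\alpha)$, where
$$
F(w,\alpha)=\frac1n\sum_{i=1}^n\alpha_i(1-x_i^\top w)+\lambda\|w\|_1.\tag{2}
$$
Other labelings are obtained by changing the signs of rows.

**Theorem 1.** *Let $T\ge1$ and $L=\lceil\log_2(16T)\rceil$, and set*
$$
n=8T(T+1),\qquad d=8TL,\qquad \lambda=\frac1{2n},\qquad R=700\,T^2\sqrt L,\qquad B=s=1.
$$
*For every deterministic first order method with $T$ queries, there are a matrix $X$ with row norms at most $R$ and indices $i_*,j_*$ such that:*

1. *The unique saddle point of (2) is $w^*=e_{j_*}$, $\alpha^*=\frac12e_{i_*}$.*
2. *We have $x_i^\top w^*\ge2$ for all $i\ne i_*$, and $\frac1n|(X^\top\alpha^*)_j|\le\lambda/2$ for all $j\ne j_*$.*
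3. *The output satisfies $x_i^\top\widehat w=0$ for at least $3n/4$ examples, and*
$$
\mathcal L(\widehat w)-\mathcal L(w^*)\ \ge\ \frac12\ =\ \frac{RB}{1400\,T^2\sqrt L}.
$$

**Remark 1.** The theorem covers Pdprox with any deterministic rule for step sizes, restarts, averaging or working sets, as long as the rule sees the data only through queries. It does not cover methods that scan all entries of $X$.

The entry $X_{i_*j_*}$ is strictly the smallest in its column and strictly the largest in its row. The randomized procedure of Maiti et al. (2023) finds such an entry with $O(\log^2(n+d))$ row and column queries. So Theorem 1 already gives an exponential separation between deterministic and randomized methods.

The second lower bound applies to randomized methods, and its dimension is proportional to $T$.

**Theorem 2.** *Let $d=s=100(T+1)$, $R=3d$ and $B=20d$. For every randomized first order method with $T$ queries, there is a $(B,s)$-sparse instance with the absolute loss, the $\ell_1$ regularizer and $n=O(d^2)$ on which, with probability greater than $2/3$,*
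$$
\mathcal L(\widehat w)-\mathcal L(w^*)\ >\ \frac1{25}\ =\ \frac{RB}{1500\,d^2}.
$$

#### 4.1.1 Analysis of Deterministic Methods

The adversary maintains a set $I_t$ of examples and a set $J_t$ of features that the method cannot yet tell apart. The first two lemmas keep these sets large while keeping the data small.

**Lemma 1.** *Let $v_0=\mathbf 1$ and $I_0=[n]$, and let $\alpha_1,\dots,\alpha_T\in\mathbb R^n$ arrive one at a time. On seeing $\alpha_t$, one can choose $I_t\subseteq I_{t-1}$ and $v_t\perp\alpha_1,\dots,\alpha_t$ such that $v_t=1$ on $I_t$ and $\|v_t\|_\infty\le8T$. At the end,*
$$
|I_T|\ge3n/4,\qquad \sum_{t=1}^T|v_{t-1,i}-v_{t,i}|\le17T\quad\text{for every }i.
$$

**Lemma 2.** *Let $J_0=[d]$, and let $w_1,\dots,w_T\in\mathbb R^d$ arrive one at a time. On seeing $w_t$, one can choose $J_t\subseteq J_{t-1}$ and $h_t\perp w_1,\dots,w_t$ such that $h_t=1$ on $J_t$ and $\|h_t\|_2\le12T\sqrt L$. At the end, $|J_T|\ge5TL$.*

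These lemmas are proved in Appendices A and B. The next one selects the support vector and the relevant feature.

**Lemma 3.** *Let $U$ be a subspace and $J$ a nonempty set of coordinates with $|J|\ge5\dim U$. There are $j\in J$ and $h\perp U$ with $h_j=1$ and $\|h\|_2^2\le5/4$. In particular, every other entry of $h$ has absolute value at most $1/2$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $U$. Its trace is $\dim U$, so $\Pi_{jj}\le1/5$ for some $j\in J$. The vector $h=(e_j-\Pi e_j)/(1-\Pi_{jj})$ has $h_j=1$ and $\|h\|_2^2=1/(1-\Pi_{jj})$. ∎

*Proof of Theorem 1.* On the query $(w_t,\alpha_t)$, choose $v_t$ and $h_t$ by Lemmas 1 and 2, and answer with the matrix
$$
X_t=3\sum_{k=1}^t(v_{k-1}-v_k)h_k^\top .
$$
Let $\widehat w$ be the resulting output. Since $|J_T|\ge5(T+1)$, Lemma 3 gives $j_*\in J_T$ and a vector $h\perp w_1,\dots,w_T,\widehat w$ with $h_{j_*}=1$. Since $|I_T|\ge5T$, it also gives $i_*\in I_T$ and a vector $p\perp\alpha_1,\dots,\alpha_T$ with $p_{i_*}=1$. Define
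$$
X=X_T+(3v_T-2p)h^\top .
$$

*Consistency.* Each rank-one term of $X-X_t$ has its left factor orthogonal to $\alpha_t$ and its right factor orthogonal to $w_t$. Hence all answers agree with $X$, and the method run on $X$ outputs $\widehat w$.

*Row norms.* By the three lemmas,
$$
\|x_i\|_2\le3\cdot17T\cdot12T\sqrt L+(24T+2)\sqrt{5/4}\le700\,T^2\sqrt L .
$$

*The solution.* Every $h_t$ equals $1$ at $j_*$, so column $j_*$ telescopes. Every $v_t$ equals $1$ on $I_T$, so these rows of $X_T$ vanish. Therefore
$$
Xe_{j_*}=3\cdot\mathbf 1-2p,\qquad x_i=(3-2p_i)h\quad(i\in I_T).\tag{3}
$$
In particular $x_{i_*}=h$, and claim 2 follows from the entry bounds in Lemma 3. For all $w$ and all $\alpha\in[0,1]^n$, we obtain
$$
F(w,\alpha^*)=\lambda\big(1-h^\top w+\|w\|_1\big)\ge\lambda+\frac\lambda2\sum_{j\ne j_*}|w_j|,
\qquad
F(w^*,\alpha)\le\lambda-\frac1n\sum_{i\ne i_*}\alpha_i .
$$
Thus $(w^*,\alpha^*)$ is a saddle point with value $\lambda$, and every saddle point has the form $(ae_{j_*},be_{i_*})$. We have $\mathcal L(ae_{j_*})\ge2\lambda(1-a)_++\lambda|a|$, which exceeds $\lambda$ unless $a=1$. Stationarity in $a$ at $a=1$ gives $b=n\lambda=1/2$. This proves claim 1.

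*The error.* By (3) and $h\perp\widehat w$, every example in $I_T$ has $x_i^\top\widehat w=0$ and so has loss $1$. The error is at least $3/4-\lambda\ge1/2$. ∎

#### 4.1.2 Analysis of Randomized Methods

We use a square Gaussian system, as do Braverman et al. (2020) and Wu and Fang (2026). To avoid logarithmic losses, we show that the method cannot tell it from a system with one more equation, which has no solution. The details are in Appendix C.

**Lemma 4.** *Let $d=100(T+1)$ and $b=\sqrt d\,e_1$, and let $G\in\mathbb R^{d\times d}$ have independent standard normal entries. If a randomized method outputs $\widehat w$ after $T$ queries to $G$, then $\Pr[\|G\widehat w-b\|_2\le1/10]\le1/5$.*

*Proof of Theorem 2.* Fix $S\in\{\pm1\}^{n\times d}$ such that a uniformly random row has four-wise independent unbiased entries. Such a matrix exists with $n=O(d^2)$ (Alon et al., 1986). For any vector $r$, a uniformly random entry $Z$ of $Sr$ has $\mathbb EZ^2=\|r\|_2^2$ and $\mathbb EZ^4\le3\|r\|_2^4$. Hölder's inequality then gives $\mathbb E|Z|\ge\|r\|_2/\sqrt3$.

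Take the data matrix $X=SG$ and the labels $Sb$. A query to $X$ costs one query to $G$, and
$$
\mathcal L(w)=\tfrac1n\|S(Gw-b)\|_1+\lambda\|w\|_1\ge\tfrac1{\sqrt3}\|Gw-b\|_2+\lambda\|w\|_1.\tag{4}
$$
Choose $\lambda>0$ so small that $\lambda B\le0.01$ and $\Pr[\sigma_{\min}(G)<\lambda\sqrt{3d}]\le0.01$. Outside this event, (4) shows that $w^*=G^{-1}b$ minimizes $\mathcal L$.

The quantity $1/\|G^{-1}e_1\|_2$ is the distance from the first row of $G$ to the span of the others. It is distributed as the absolute value of a standard normal variable. Hence $\|w^*\|_1\le d\|G^{-1}e_1\|_2\le20d$, except with probability $0.04$. Also $\|G\|_2\le3\sqrt d$, except with probability $e^{-d/2}$ (Davidson and Szarek, 2001). In that case every row of $X$ has norm at most $3d$.

By Lemma 4, with probability more than $0.7$ the instance is admissible and the error is at least $0.1/\sqrt3-0.01>1/25$. Averaging over $G$ gives a fixed instance. ∎

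**Remark 2.** These instances have $\|X\|_2/\sqrt n=\|G\|_2\le3\sqrt d$. A guarantee in terms of $B\|X\|_2/\sqrt n$ therefore cannot decay faster than $T^{-3/2}$. The rate $T^{-2}$ below uses the bound on the examples through the Frobenius norm, whereas Pdprox uses it only through the spectral norm.

### 4.2 The Proposed Methods

**A deterministic method.** Algorithm 1 applies to any function
$$
F(w,\beta)=f(w)+\beta^\top Kw-g(\beta),\qquad \|K\|_F\le R,\tag{5}
$$
on nonempty compact convex sets $\mathcal W\subseteq\{\|w\|_1\le B\}$ and $\mathcal V\subseteq\{\|\beta\|_2\le1\}$. The functions $f$ and $g$ are known, continuous and convex, and $K$ is accessed by queries.

To put (1) in this form, let $\ell_i^*(\alpha)=\max_{|z|\le RB}(\alpha z-\ell_i(z))$. Then $\ell_i(z)=\max_{|\alpha|\le1}(\alpha z-\ell_i^*(\alpha))$ whenever $|z|\le RB$. Now take $\beta=\alpha/\sqrt n$, $K=X/\sqrt n$ and $\mathcal W=\{\|w\|_1\le B\}$.

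Set $k=\lceil\sqrt{2\kappa}\rceil$, $\theta=B/k$ and $r=1/\sqrt k$. Let $\phi$ be the Huber function, equal to $z^2/2$ for $|z|\le2\theta$ and to $2\theta|z|-2\theta^2$ otherwise. Its Bregman divergence is $D(z,u)=\phi(z)-\phi(u)-\phi'(u)(z-u)$. The algorithm keeps a center $(\bar w_t,\bar\beta_t)$ and the set $S_t$ of coordinates that have been small at every center so far. It measures distance from the center by
$$
\Phi_t(w,\beta)=\frac1{\theta^2}\sum_{j\in S_t}D(w_j,\bar w_{t,j})+\frac{\|\beta-\bar\beta_t\|_2^2}{2r^2}.
$$

> **Algorithm 1.** Start with $C_0=\mathcal W\times\mathcal V$, $S_0=[d]$, $\bar w_0=0$ and $\bar\beta_0=0$. For $t=1,2,\dots$, while $C_{t-1}\neq\emptyset$:
>
> 1. Let $(\bar w_t,\bar\beta_t)$ minimize $\Phi_{t-1}$ over $C_{t-1}$.
> 2. Set $S_t=\{j\in S_{t-1}:|\bar w_{t,j}|<\theta\}$. Query $(\bar w_t,\bar\beta_t)$, and query $(e_j,0)$ for each $j\in S_{t-1}\setminus S_t$.
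> 3. Let $\Pi_t$ and $\Pi'_t$ project onto the orthogonal complements of the primal and dual queries so far. Write $E_t=\Pi_t'K\Pi_t$. Find a saddle point $(w_t,\beta_t)$ of $F(w,\beta)-\beta^\top E_tw$ on
> $$Z_t=\{(w,\beta)\in\mathcal W\times\mathcal V:\ \|(w-\bar w_t)_{S_t}\|_2\le\theta,\ \|\beta-\bar\beta_t\|_2\le r\}.$$
> 4. Query $(w_t,\beta_t)$. Set $\Gamma_t(w,\beta)=F(w_t,\beta)-F(w,\beta_t)$ and $C_t=C_{t-1}\cap\{\Gamma_t\ge\epsilon\}$.
>
> **Output** $(\widehat w,\widehat\beta)=\sum_t\mu_t(w_t,\beta_t)$, where the probability vector $\mu$ minimizes $\max_{\mathcal W\times\mathcal V}\sum_t\mu_t\Gamma_t$.

Step 3 needs no queries, because $K-E_t=K(I-\Pi_t)+(I-\Pi_t')K\Pi_t$ is determined by earlier answers. Each $\Gamma_t$ is known, continuous and concave, so each $C_t$ is compact and convex.

**A randomized method.** Algorithm 2 mixes $N$ candidate solutions. In its basic form, it has query access to a matrix $Y\in\mathbb R^{M\times N}$ whose columns have $\ell_1$ norm at most $1$. It is given $f\in[-1,1]^N$, and its objective is
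$$
\mathcal H(p)=f^\top p+\sum_{i=1}^M\big((Yp)_i\big)_+ .
$$
If some candidate $u$ has $\mathcal H(e_u)\le0$, it will find a probability vector $\widehat p$ with $\mathcal H(\widehat p)\le\eta$.

Randomness enters only through the Cauchy sketch of Indyk (2006). Let $p\ge0$, and multiply its entries by independent standard Cauchy variables before querying. Entry $i$ of the answer is then $(|Y|p)_i$ times a standard Cauchy variable. The absolute value of such a variable has distribution function $\frac2\pi\arctan$, with median $1$. By Hoeffding's inequality, the median absolute value over $O(\gamma^{-2}\log(1/\rho))$ repetitions estimates $(|Y|p)_i$ to relative error $\gamma$, except with probability $\rho$. This holds for each $i$ separately, and likewise for $|Y|^\top$.

Let $\sigma(z)=1/(1+e^{-z})$ and $\omega(z)=\min\{\sigma(z),1-\sigma(z)\}$.

> **Algorithm 2.** Given $\eta,\delta\in(0,1/2]$, set
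> $$q=20\ln\frac8\eta,\qquad\gamma=\frac1{32q},\qquad\tau=\Big\lceil\frac2\gamma\ln\frac{12N}\eta\Big\rceil,\qquad\rho=\frac{\delta}{\tau(M+1+2/\eta)}.$$
> Start with $p_0=\mathbf 1$. For $t=0,\dots,\tau-1$, using fresh sketches with failure probability $\rho$ per entry:
>
> 1. Estimate $|Y|p_t$ by $a$, to relative error $\gamma$. Set $\widehat z_i=q(Yp_t)_i/a_i$, or $\widehat z_i=0$ if $a_i=0$.
> 2. Estimate $|Y|^\top\omega(\widehat z)$ by $b$, to relative error $1/3$.
> 3. Compute the scores $c=f+Y^\top\sigma(\widehat z)+b/2$.
> 4. Set $p_{t+1,u}=(1+\gamma)p_{t,u}$ if $c_u\le0$, and $p_{t+1,u}=p_{t,u}$ otherwise.
>
> **Output** $\widehat p=p_\tau/\|p_\tau\|_1$.

Coarse sketches suffice for high accuracy because the loss is essentially linear on a row where the candidates agree in sign, and linear terms are computed exactly. On a row where they disagree, mixing them lowers the loss by more than the error of the sketch.

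### 4.3 Convergence Analysis

**Theorem 3.** *Algorithm 1 stops after at most $36\lceil\sqrt{2\kappa}\rceil$ queries. Its output satisfies $F(\widehat w,\beta)-F(w,\widehat\beta)\le\epsilon$ for all $(w,\beta)\in\mathcal W\times\mathcal V$.*

**Theorem 4.** *Let $\mathcal U$ be a known set of $N$ vectors of Euclidean norm at most $B$, and let $\delta\in(0,1/2]$. There is a randomized first order method for (1) that makes*
$$
O\Big(\log(N\kappa)\,\log^4\kappa\,\log\frac{n\kappa\log(2N)}\delta\Big)
$$
*queries. With probability at least $1-\delta$, it outputs $\widehat w\in\operatorname{conv}\mathcal U$ with $\mathcal L(\widehat w)\le\min_{u\in\mathcal U}\mathcal L(u)+\epsilon$.*

We first derive the table of Section 1, and then prove the two theorems in turn.

**Corollary 5.** *Let $\kappa$ exceed an absolute constant. On $(B,s)$-sparse instances, the worst-case number of queries for accuracy $\epsilon$ is*

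- *between $\Omega(\sqrt\kappa/\log^{1/4}\kappa)$ and $O(\sqrt\kappa)$ for deterministic methods, for every $s\ge1$;*
- *at most $O(\min\{s\log^6(nd\kappa),\sqrt\kappa\})$ for randomized methods, and at least $\Omega(\min\{s,\sqrt\kappa\})$ when $s\ge100$.*

*Both lower bounds use instances with $n,d=O(\kappa)$.*

*Proof.* By rescaling, Theorem 1 rules out $T$ queries when $1400T^2\sqrt L<\kappa$. Theorem 2 rules them out when $100(T+1)\le\min\{s,\sqrt{\kappa/1500}\}$. Theorem 3 gives the deterministic upper bound, since
$$
\mathcal L(\widehat w)-\mathcal L(w^*)\le\max_\beta F(\widehat w,\beta)-F(w^*,\widehat\beta).
$$

For the randomized upper bound, assume $s\le d$. In each coordinate subspace of dimension $s$, cover the Euclidean ball of radius $B$ by at most $(1+8\kappa)^s$ compact subsets of diameter at most $\epsilon/(2R)$. Let $\mathcal U$ contain a minimizer of $\mathcal R$ from each subset. The subset containing $w^*$ contributes a point $u$ with $\mathcal L(u)\le\mathcal L(w^*)+\epsilon/2$. Apply Theorem 4 with accuracy $\epsilon/2$, $\delta=1/3$ and $\log N=O(s\log(d\kappa))$. ∎

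#### 4.3.1 Convergence Analysis of Algorithm 1

Suppose that rounds $1,\dots,\tau$ are executed, and fix $(w,\beta)\in C_{\tau-1}$. This point is feasible in step 1 of each of these rounds. The optimality condition there and the three-point identity for Bregman divergences give
$$
\Phi_{t-1}(w,\beta)\ge\Phi_{t-1}(\bar w_t,\bar\beta_t)+\Phi_t(w,\beta)+\frac1{\theta^2}\sum_{j\in S_{t-1}\setminus S_t}D(w_j,\bar w_{t,j}).
$$
Since $\phi(z)\le2\theta|z|$, we have $\Phi_0(w,\beta)\le2B/\theta+1/(2r^2)=5k/2$. Summing over the rounds yields
$$
\sum_{t=1}^\tau\Phi_{t-1}(\bar w_t,\bar\beta_t)+\frac1{\theta^2}\sum_{t=1}^\tau\sum_{j\in S_{t-1}\setminus S_t}D(w_j,\bar w_{t,j})\le\frac{5k}2.\tag{6}
$$

**Lemma 5.** *For each $t<\tau$, either $\Phi_t(\bar w_{t+1},\bar\beta_{t+1})\ge1/2$ or $\|E_{t+1}\|_F^2\le\|E_t\|_F^2-R^2/k$.*

*Proof.* Suppose first that the next center is outside $Z_t$. If $\|\bar\beta_{t+1}-\bar\beta_t\|_2>r$, the first alternative is immediate. Otherwise, the segment from $\bar w_t$ to $\bar w_{t+1}$ contains a point $z$ with $\|(z-\bar w_t)_{S_t}\|_2=\theta$. On $S_t$, the coordinates of $z$ and $\bar w_t$ lie in $[-2\theta,2\theta]$, where $\phi$ is quadratic. So the primal part of $\Phi_t$ equals $1/2$ at $z$. By convexity it is at least $1/2$ at $\bar w_{t+1}$.

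Now suppose that the next center is in $Z_t$. It is also in $C_t$, so the saddle point property in step 3 gives
$$
\epsilon\le\Gamma_t(\bar w_{t+1},\bar\beta_{t+1})\le\bar\beta_{t+1}^\top E_tw_t-\beta_t^\top E_t\bar w_{t+1}.
$$
The projection $\Pi_t$ annihilates $\bar w_t$ and every $e_j$ with $j\notin S_t$, and $\Pi_t'$ annihilates $\bar\beta_t$. Hence every $(z,v)\in Z_t$ has $\|\Pi_tz\|_2\le\theta$ and $\|\Pi'_tv\|_2\le r$.

Let $a$ and $b$ be the unit vectors along $\Pi_tw_t$ and $\Pi_t'\beta_t$, taken to be zero if these projections vanish. Then $\epsilon\le r\theta(\|E_ta\|_2+\|E_t^\top b\|_2)$. One of the two norms is therefore at least $\epsilon/(2r\theta)\ge R/\sqrt k$. Finally, $E_{t+1}=\Pi'_{t+1}E_t\Pi_{t+1}$ with $\Pi_{t+1}a=0$ and $\Pi'_{t+1}b=0$. This gives the second alternative. ∎

*Proof of Theorem 3.* By (6), the first alternative of Lemma 5 occurs at most $5k$ times. The second occurs at most $k$ times, because $\|E_t\|_F$ is non-increasing and at most $R$. Thus $\tau\le6k+1$, and the algorithm stops.

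We next count the removed coordinates. At most $2k$ coordinates have $|w_j|>\theta/2$. Any other coordinate removed in round $t$ has $|\bar w_{t,j}|\ge\theta$, so
$$
D(w_j,\bar w_{t,j})\ge\int_{\theta/2}^\theta(\theta-y)\,dy=\theta^2/8 .
$$
By (6), there are at most $20k$ of these. The number of queries is at most $2(6k+1)+22k\le36k$.

At termination, $\min_t\Gamma_t<\epsilon$ everywhere on $\mathcal W\times\mathcal V$. The functions $\Gamma_t$ are concave, so the minimax theorem gives $\sum_t\mu_t\Gamma_t\le\epsilon$ everywhere. Jensen's inequality completes the proof. ∎

#### 4.3.2 Convergence Analysis of Algorithm 2

**Lemma 6.** *If $\mathcal H(e_{u_*})\le0$ for some $u_*$, then $\mathcal H(\widehat p)\le\eta$ with probability at least $1-\delta$. The algorithm makes $O(\tau q^2\log(1/\rho))$ queries to $Y$.*

*Proof.* The query count follows from the cost of the sketches. Zero rows of $Y$ have no effect, and we ignore them.

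*The potential.* For $p>0$, define
$$
z_i(p)=\frac{q(Yp)_i}{(|Y|p)_i}\in[-q,q],\qquad
\Psi(p)=f^\top p+\frac1q\sum_i(|Y|p)_i\ln\big(1+e^{z_i(p)}\big).
$$
Since $z_+\le\ln(1+e^z)\le z_++1$, we have $\Psi\ge\mathcal H$ and $\Psi(\mathbf 1)\le3N$. Differentiation gives
$$
\partial_u\Psi=f_u+\sum_i\Big[\sigma(z_i)Y_{iu}+\frac{\psi(z_i)}q|Y_{iu}|\Big],
\qquad \psi(z)=\ln(1+e^{-|z|})+|z|\,\omega(z).
$$
We have $\psi(z)\le(2+|z|)\omega(z)$, $\omega(z)\le e^{-|z|}$ and $q\ge40$. Treating $|z|\le q/20$ and $|z|>q/20$ separately, we find that for $|z|\le q$,
$$
\frac{\psi(z)}q\le\frac{\omega(z)}{10}+2e^{-q/20}=\frac{\omega(z)}{10}+\frac\eta4.\tag{7}
$$
In particular, $\partial_u\Psi\le3$ everywhere.

*The good event.* Call an estimate accurate if it meets its stated relative error. Let $\pi_t$ be the fraction of the weight $p_t$ carried by columns whose estimate $b_u$ is inaccurate in round $t$. The sketches are fresh, so $\mathbb E\pi_t\le\rho$. By a union bound and Markov's inequality, the following all hold except with probability $\tau\rho(M+1+2/\eta)=\delta$:

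- every $a_i$ is accurate in every round;
- $b_{u_*}$ is accurate in every round;
- $\sum_t\pi_t\le\eta/2$.

We work on this event. It does not require a union bound over the $N$ candidates.

*The weight of $u_*$ always grows.* For all real $y$ and $z$, we have $\sigma(z)y+\omega(z)|y|\le y_+$. Since $b_{u_*}/2\le(|Y|^\top\omega(\widehat z))_{u_*}$, it follows that $c_{u_*}\le\mathcal H(e_{u_*})\le0$ in every round. Therefore
$$
\|p_\tau\|_1\ge(1+\gamma)^\tau\ge12N/\eta.\tag{8}
$$

*The potential grows slowly.* Let $p$ lie on the segment from $p_t$ to $p_{t+1}$. Then $0\le p-p_t\le\gamma p_t$, which implies $|z_i(p)-z_i(p_t)|\le2q\gamma$. Accuracy of $a_i$ gives $|\widehat z_i-z_i(p_t)|\le2q\gamma$. So $|z_i(p)-\widehat z_i|\le1/8$.

The function $\ln\omega$ is $1$-Lipschitz, and $0\le\sigma'\le\omega$. Hence
$$
\omega(z_i(p))\le e^{1/8}\omega(\widehat z_i),\qquad|\sigma(z_i(p))-\sigma(\widehat z_i)|\le\tfrac18e^{1/8}\omega(\widehat z_i).
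$$
Using (7) and $(\frac18+\frac1{10})e^{1/8}<\frac13$, we obtain
$$
\partial_u\Psi(p)\le f_u+(Y^\top\sigma(\widehat z))_u+\tfrac13(|Y|^\top\omega(\widehat z))_u+\tfrac\eta4 .
$$
If $b_u$ is accurate, the right side is at most $c_u+\eta/4$. Only columns with $c_u\le0$ change weight, so integrating along the segment gives
$$
\Psi(p_{t+1})-\Psi(p_t)\le\tfrac\eta4\|p_{t+1}-p_t\|_1+3\gamma\pi_t\|p_t\|_1 .
$$
The weights never decrease, and $3\gamma\le1$. Summing over $t$ and using (8),
$$
\mathcal H(p_\tau)\le\Psi(p_\tau)\le3N+\big(\tfrac\eta4+\tfrac\eta2\big)\|p_\tau\|_1\le\eta\|p_\tau\|_1 .
$$
The lemma follows because $\mathcal H$ is positively homogeneous. ∎

**Lemma 7.** *Let $f\in\mathbb R^N$ be arbitrary and $\nu^*=\min_u\mathcal H(e_u)$. With $\lceil\log_2(1/\eta)\rceil$ runs of Algorithm 2 and one further query per run, one finds a probability vector $p$ with $\mathcal H(p)\le\nu^*+2\eta$. The failure probability is at most the sum of those of the runs.*

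*Proof.* Let $\nu_-=\min_uf_u$ and $\nu_+=\nu_-+1$, so that $\nu^*\in[\nu_-,\nu_+]$. Discard the columns with $f_u>\nu_+$, none of which attains $\nu^*$. We maintain that $\nu_-\le\nu^*$ and that we hold a point of value at most $\nu_++\eta$. Initially, a column minimizing $f_u$ is such a point.

At the midpoint $\nu$, run Algorithm 2 with $f-\nu\mathbf 1$, whose entries lie in $[-1,1]$. Evaluate $\mathcal H$ at its output. If the value is at most $\nu+\eta$, keep the output and set $\nu_+=\nu$. Otherwise set $\nu_-=\nu$, which is justified by Lemma 6. Each run halves the interval. ∎

*Proof of Theorem 4.* On $[-RB,RB]$, let $\widetilde\ell_i$ interpolate $\ell_i$ linearly between $O(\kappa)$ nodes $t_l$ with spacing at most $\epsilon/2$. Then $\ell_i\le\widetilde\ell_i\le\ell_i+\epsilon/2$. Up to an additive constant,
$$
\widetilde\ell_i(z)=c_0z+\sum_{l\ge1}c_l(z-t_l)_+,\qquad |c_0|\le1,\quad c_l\ge0,\quad\sum_{l\ge1}c_l\le2 .
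$$
On this interval $c_0z=(c_0z+RB)_+-RB$. We can thus write $\widetilde\ell_i(z)=k_i+\sum_l(A_{il}(z))_+$, with known constants $k_i$ and known affine functions $A_{il}$ such that $\sum_l|A_{il}(z)|\le6RB$.

For $u\in\mathcal U$, set
$$
Y_{(i,l),u}=\frac{A_{il}(x_i^\top u)}{6RBn},\qquad f_u=\frac{\frac1n\sum_ik_i+\lambda\mathcal R(u)}{6RB}.
$$
The matrix $Y$ has $M=O(n\kappa)$ rows, and its columns have $\ell_1$ norm at most $1$. Because the $A_{il}$ are affine, a product with $Y$ or $Y^\top$ costs one product with $X$ or $X^\top$. For every probability vector $p$, convexity of $\mathcal R$ and the bounds on $\widetilde\ell_i$ give
$$
\mathcal L\Big(\sum_up_uu\Big)\le6RB\,\mathcal H(p),\qquad 6RB\,\mathcal H(e_u)\le\mathcal L(u)+\epsilon/2 .
$$
Apply Lemma 7 with $\eta=1/(24\kappa)$, dividing $\delta$ among the runs. The error is at most $\epsilon/2+12RB\eta=\epsilon$. There are $O(\log\kappa)$ runs, each with $q=O(\log\kappa)$ and $\tau=O(\log\kappa\log(N\kappa))$. This gives the stated number of queries. ∎

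### 4.4 Implementation Issues

Both algorithms are stated in exact arithmetic. Algorithm 1 solves convex subproblems on known data. It stores $O(T)$ vectors, whereas Pdprox stores a constant number.

Algorithm 2 keeps one weight per candidate. In Corollary 5 it therefore takes time exponential in $s$, and its output is a mixture that need not itself be sparse. Its role is to show that no query lower bound like Theorem 1 can hold for randomized methods.

### 4.5 Extensions and Discussion

**A budget on the dual variables.** Yang et al. (2012) also add the constraint $\|\alpha\|_1\le m$ to the dual of the hinge loss, and they report faster convergence for small $m$. For any $1\le m\le n$, the saddle point of Theorem 1 satisfies this constraint, so the optimal value is still $1/(2n)$. By claim 3, the output has error at least
$$
\frac{\min\{m,3n/4\}}n-\frac1{2n}\ \ge\ \frac m{2n}.
$$
The objective at $w=0$ is $m/n$. So for every budget, after $T$ queries the error is still at least half of its initial value.

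**Other regularizers.** The error bound of Theorem 1 also holds for the group lasso with equal groups, the $\ell_{2,1}$ and $\ell_{1,\infty}$ norms, and the trace norm. Place the $d$ features one to a group, one to a row, or on the diagonal, and let all other features be zero. After normalization, each regularizer is at least the $\ell_1$ norm of these $d$ weights, with equality when the other weights vanish. On the positive side, Theorem 4 applies to any structured class of solutions through its covering number.

**Matrix games.** For $A\in[-1,1]^{n\times d}$ and a probability vector $u$,
$$
\max_i(Au)_i=\min_{|t|\le1}\Big[t+\sum_i\big((Au)_i-t\big)_+\Big].
$$
Take as candidates the pairs $(u,t)$, where $u$ is in an $\ell_1$ $\epsilon$-net of the $s$-sparse strategies and $t$ is on an $\epsilon$-grid containing $1$. Apply Lemma 7 with $Y_{i,(u,t)}=((Au)_i-t)/(2n)$, $f_{(u,t)}=t/(2n)$ and $\eta=\epsilon/(2n)$. If the minimizing player has some optimal strategy with support $s$, this finds an $O(\epsilon)$-optimal strategy for that player with $s\cdot\mathrm{polylog}(nd/\epsilon)$ queries. Nothing is assumed about the other player.

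## 5. Conclusions

We have determined, up to logarithmic factors, how far sparse solutions allow the $O(1/T)$ rate of the primal dual prox method to be improved. Deterministic methods can reach $O(RB/T^2)$. They cannot improve on this by more than a factor of order $\sqrt{\log T}$, even when the primal and dual solutions each have one nonzero entry. Randomized methods need $\widetilde\Theta(\min\{s,\sqrt{RB/\epsilon}\})$ queries. It remains open whether the factor $\sqrt{\log T}$ can be removed, and whether the randomized bound can be attained in polynomial time.

## References

- N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
- J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
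- M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.*, 2011.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- I. Karmarkar, L. O'Carroll and A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.
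- I. Karmarkar, L. O'Carroll and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024 (revised version).
- C. Lemaréchal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. *Math. Program.*, 1995.
- J. Liang, J. Fadili and G. Peyré. Local linear convergence analysis of primal-dual splitting methods. *Optimization*, 2018.
- T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn and D. Woodruff. Optimal sketching bounds for sparse linear regression. arXiv:2304.02261, 2023.
- A. Maiti, R. Boczar, K. Jamieson and L. Ratliff. Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236, 2023.
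- A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 2004.
- Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- M. Pilanci and M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.
- W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.
- T. Yang, M. Mahdavi, R. Jin and S. Zhu. An efficient primal dual prox method for non-smooth optimization. arXiv:1201.5283, 2012.
- L. Zhang, T. Yang, R. Jin and Z.-H. Zhou. Sparse learning for large-scale and high-dimensional data: a randomized convex-concave optimization approach. arXiv:1511.03766, 2015.

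## Appendix A. Proof of Lemma 1

We round to a vertex, in the manner of Beck and Fiala (1981). Let $v_t$ be a vertex of the polytope
$$
\{v:\ v_i=0\ (i\notin I_{t-1}),\quad-8T\le v_i\le1\ (i\in I_{t-1}),\quad v\perp\mathbf 1,\alpha_1,\dots,\alpha_t\},
$$
which is nonempty because it contains $0$. Set $I_t=\{i:v_{t,i}=1\}$.

At a vertex, at most $t+1\le T+1$ coordinates in $I_{t-1}$ lie strictly between their bounds. The coordinates sum to zero and none exceeds $1$, so at most $n/(8T)=T+1$ of them equal $-8T$. Hence at most $2T(T+1)=n/4$ indices are lost in total.

For a fixed $i$, the sequence $v_{0,i},v_{1,i},\dots$ equals $1$ until $i$ is lost. It then takes one value in $[-8T,1)$ and equals $0$ afterwards. Its total variation is at most $16T+1\le17T$. ∎

## Appendix B. Proof of Lemma 2

We use a determinant potential, as in the construction of barycentric spanners (Awerbuch and Kleinberg, 2004). Let $g_j$ be the projection of $e_j$ onto the orthogonal complement of the vectors received so far. For the current set $J$, let $\Delta$ be the Gram determinant of $(g_j)_{j\in J}$. Let $\delta_j$ be the distance from $g_j$ to the span of the other $g_l$ with $l\in J$.

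Initially $\Delta=1$, and $\Delta\le1$ always. Removing $j$ divides $\Delta$ by $\delta_j^2\le1$, and it does not decrease any remaining $\delta_l$. When $w_t$ arrives, we perform three steps.

**(a) Update the vectors $g_j$ and remove one index, losing at most a factor $d$ in $\Delta$.** Let $a=|J|$. The new Gram matrix is the old one minus a positive semidefinite matrix of rank at most one. Let $\mu_1\ge\dots\ge\mu_a$ be the old eigenvalues, all in $(0,1]$, and let $\mu'_1\ge\dots\ge\mu'_a\ge0$ be the new ones. By interlacing, $\mu_i'\ge\mu_{i+1}$.

The principal minors of order $a-1$ of the new matrix sum to the elementary symmetric polynomial of degree $a-1$ in the $\mu'_i$. This is at least
$$
\mu'_1\cdots\mu'_{a-1}\ge\mu_2\cdots\mu_a\ge\Delta .
$$
So one of these minors is at least $\Delta/d$, and we remove the corresponding index.

**(b) While some $\delta_j^2<1/2$, remove $j$.** Each such removal at least doubles $\Delta$.

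**(c) Repeat the following $L$ times.** Let $y=\sum_{j\in J}c_jg_j$, with $\sum_jc_j=1$, be the point of least norm in the affine hull of $(g_j)_{j\in J}$. Remove an index $j$ with $c_j\ge1/d$.

After such a removal, the new point $y'$ of least norm lies in the old affine hull, so $y'-y\perp y$. The coefficient of $g_j$ in $y-y'$ is $c_j$. Thus
$$
\|y'\|_2^2=\|y\|_2^2+\|y-y'\|_2^2\ge\|y\|_2^2+c_j^2\delta_j^2\ge\|y\|_2^2+\frac1{2d^2}.
$$

Let $J_t$ be the set left after (c), let $y$ be its point of least norm, and put $h_t=y/\|y\|_2^2$. Then $h_t\perp w_1,\dots,w_t$, and
$$
\|h_t\|_2\le d\sqrt{2/L}\le12T\sqrt L .
$$
For $j\in J_t$ we have $g_j-y\perp y$, so $h_{t,j}=h_t^\top g_j=1$.

It remains to count the removals. Only step (a) decreases $\Delta$, and $\Delta\le1$. So at any time, step (b) has removed at most $T\log_2d$ indices in total. Since $1+\log_2d=\log_2(16T)+\log_2L\le2L$, the three steps together remove at most $3TL$ of the $8TL$ indices. In particular, $J$ is never exhausted. ∎

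## Appendix C. Proof of Lemma 4

Fix the random bits of the method, and split each query into a right product and a left product. Append $\widehat w$ as a last right product, so that the transcript determines $G\widehat w-b$. By orthogonalizing, we may assume that the vectors queried on each side are orthonormal.

At any time, let $W$ and $P$ be the spans of the right and left query vectors. Let $V\supseteq P$ be the span of $b$, the left query vectors, and the answers to right products. Then $\dim V\le2T+2\le d/2$.

Given the past, the block of $G$ from $W^\perp$ to $P^\perp$ is standard Gaussian (see, for example, Wu and Fang, 2026, Lemma 5.1). This holds for a matrix of any shape, by induction: in suitable orthonormal bases, each product reveals one row or column of the block, and the rest is independent of it. The next answer therefore has the following conditional law.

- For a left product, the component in $W$ is determined by the transcript. The component in $W^\perp$ is standard Gaussian.
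- For a right product, the component in $P$ is determined by the transcript. The component in $V\cap P^\perp$ is standard Gaussian. Independently, the component in $V^\perp$ has a uniform direction and a $\chi_k$ length, where $k=d-\dim V$.

We now run the same method against a standard Gaussian matrix $G'\in\mathbb R^{(d+1)\times d}$. Simulations by adaptive rotations also appear in Chewi et al. (2023). We maintain a linear isometry $\iota:V\to\mathbb R^{d+1}$, starting from $\iota b=b'=\sqrt d\,e_1$.

- On a left query $p$, extend $\iota$ isometrically to $V+\operatorname{span}\{p\}$ by a fixed rule, and answer $G'^\top\iota p$.
- On a right query $w$, write $G'w=\iota a+\xi e'$, where $a\in V$, $\xi\ge0$, and $e'$ is a unit vector orthogonal to $\iota V$. Draw a uniform unit vector $e\in V^\perp$, set $\iota e=e'$, and answer $a+\xi e$.

Since $\iota$ preserves inner products, the determined components are the same functions of the transcript as before. The random components also have the same conditional laws, except that $\xi$ has law $\chi_{k+1}$ in place of $\chi_k$.

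Let $\psi_0$ be the digamma function. The two Kullback–Leibler divergences between $\chi_k$ and $\chi_{k+1}$ sum to
$$
\tfrac12\big[\psi_0(\tfrac{k+1}2)-\psi_0(\tfrac k2)\big]\le\tfrac12\big[\psi_0(\tfrac k2+1)-\psi_0(\tfrac k2)\big]=\frac1k\le\frac2d .
$$
There are at most $T+1$ right products. By the chain rule and Pinsker's inequality, the two transcripts differ by at most $\sqrt{(T+1)/d}=1/10$ in total variation.

In the simulation, $\iota$ maps the residual computed from the transcript to $G'\widehat w-b'$. Its norm is therefore at least $\sqrt d\,|\nu_1|$, where $\nu$ is a unit normal to the range of $G'$. Up to sign, $\nu$ is uniform on the unit sphere of $\mathbb R^{d+1}$. The first coordinate of such a vector has density at most $\sqrt{d/(2\pi)}$, so $\Pr[\sqrt d\,|\nu_1|\le1/10]\le1/10$. Adding the total variation distance proves the lemma. ∎
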